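\documentclass[11pt,oneside]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\der}{\mathrm{d}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{When learning about a changing state\\ reduces to learning about a fixed one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
A Bayesian agent acts repeatedly on a state that follows a driftless Brownian motion.
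He samples it sequentially, through Gaussian signals whose cost is linear in precision.
I reduce his problem to that of sampling a \emph{fixed} state at a quadratic cost.
Under a growth condition, the reduction is exact for all payoffs affine in the state, symmetric binary choices, and convex tracking losses.
The agent then samples whenever his posterior variance exceeds a target that depends only on his posterior mean.
If payoffs are affine, and either actions are finitely many or the indirect payoff is analytic and not quadratic, then he buys all of his information in instantaneous bursts despite facing no fixed costs.
\end{abstract}

\section{Introduction}

This paper asks how to learn about a changing state when payoffs are not quadratic.
The state follows a driftless Brownian motion, and a forward-looking agent can buy Gaussian signals of it at a constant price per unit of precision.
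\citet{Davies-2024} solves this problem for squared-error loss: after an initial wait, the agent buys information steadily and keeps his posterior variance constant.
That solution works because the value of a signal does not depend on what earlier signals said.
Many decisions lack this property:
\begin{itemize}
\item \emph{Procurement}: A firm buys from the better of two suppliers, whose relative quality drifts. When should it audit them?
\item \emph{Regulation}: An agency must say whether a pollutant is above or below a legal limit. How much should it test, given its recent findings?
\item \emph{Investment}: A fund holds a long, short, or zero position as expected returns move. When should it revisit its view?
\end{itemize}
In each case information matters most near indifference, so the agent should let his purchases respond to news.
This gives him a two-dimensional singular control problem, in which each signal changes the value of all later signals.

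Section~\ref{sec:model} sets up the model and represents strategies as increasing families of stopping times.

Section~\ref{sec:solution} contains the main result.
Theorem~\ref{thm:reduction} bounds the agent's gain from learning, in any decision problem, using a classical problem in which he samples a fixed state and acts once.
The state's movement enters that problem only through a quadratic term in the cost of precision.
The bound is attained if greater uncertainty never causes the fixed-state agent to stop sampling.
In that case it is optimal to follow his stopping rule at every date.
Proposition~\ref{prop:monotone} verifies this condition for all payoffs that are affine in the state, all symmetric binary choices, and all convex tracking losses.
Throughout, payoffs satisfy a continuity and growth condition.

Section~\ref{sec:bursts} shows that steady learning is a special case.
Suppose payoffs are affine, and that there are finitely many actions or the indirect payoff is analytic and not quadratic.
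Theorem~\ref{thm:bursts} says that, once the agent starts learning, he buys information in every interval of time but only in instantaneous bursts.
With finitely many actions, he also changes his action only finitely often in any bounded interval.

Sections~\ref{sec:cheap} and~\ref{sec:ou} give two further applications.
The first derives the agent's loss as the price~$c$ of precision vanishes.
For affine payoffs it has order~$c^{1/3}$ in smooth, uniformly curved problems and order~$c^{2/5}$ with finitely many actions.
The second extends the reduction to mean-reverting states, for symmetric binary choices and convex tracking losses.

Section~\ref{sec:literature} reviews earlier work, Section~\ref{sec:conclusion} lists open cases, and Appendix~\ref{sec:proofs} gives the proofs.

\section{Model}
\label{sec:model}

\subsection{The agent's problem}

\paragraph{The state}

The state at date~$t\ge0$ is~$\theta(t)=\theta_0+\sigma W(t)$, where~$W$ is a Wiener process, $\theta_0\sim\Ncal(m_0,\sigma_0^2)$ is independent of~$W$, and~$\sigma,\sigma_0>0$.
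Its prior variance is
\[ T_t\equiv\sigma_0^2+\sigma^2t. \]

\paragraph{Signals}

Suppose first that the agent samples at fixed dates~$0\le t_1<t_2<\cdots$ that tend to infinity.
At date~$t_n$ he watches the process~$Y_n(p)=p\,\theta(t_n)+\epsilon_n(p)$, where the~$\epsilon_n$ are Wiener processes independent of each other and of the state.
He stops at a finite value~$p_n$ of~$p$ that may depend on all he has seen.
This takes no calendar time and costs~$cp_n$, where~$c>0$.
Fixing~$p_n$ in advance amounts to buying one normal signal with precision~$p_n$.
I call the dates and stopping rules a \emph{schedule}, and write~$P_t=\sum_{t_n\le t}p_n$ for the precision bought by date~$t$.

\begin{lemma}
\label{lem:clock}
Under any schedule, the agent's date~$t$ belief about~$\theta(t)$ is~$\Ncal(m_t,V_t)$ with
\begin{equation}
m_t=B_{\tau_t},\qquad V_t=T_t-\tau_t,\qquad\text{and}\qquad P_t=\frac{1}{V_t}-\frac{1}{\sigma_0^2}+\int_0^t\frac{\sigma^2}{V_s^2}\,\der s. \label{eq:clock}
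\end{equation}
Here~$B$ is a standard Brownian motion started at~$m_0$, and the~$\tau_t<T_t$ are stopping times that are non-decreasing in~$t$ and move only at sampling dates.
Conversely, every such family of stopping times in the filtration of~$B$ is induced by a schedule.
\end{lemma}

Thus~$\tau_t$ measures how much of the prior variance the agent has resolved.
His beliefs evolve as if he saw the state perfectly, but with a lag~$V_t/\sigma^2$ that he controls.

\paragraph{Strategies}

I let the agent sample at any date by dropping the requirement that~$\tau_t$ be a step function.
A \emph{strategy} is a non-decreasing family~$(\tau_t)_{t\ge0}$ of stopping times, in a filtration for which~$B$ is a Brownian motion, such that~$T_t-\tau_t$ is almost surely positive and bounded away from zero on bounded intervals.
It determines~$m_t$, $V_t$, and~$P_t$ through~\eqref{eq:clock}, with~$P_{0-}=0$.
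By the chain rule, $P$ is non-decreasing: its jumps are those of~$1/V_t$, and its continuous part is the integral of~$V_t^{-2}$ against the continuous part of~$\tau_t$.
So strategies include sampling at a finite rate as well as sampling in lumps.

\paragraph{Payoffs}

At each date the agent takes an action~$a\in\Acal$ and earns an unobserved flow payoff~$u(a,\theta(t))$.
Let~$Z$ be standard normal and define
\[ U(m,V)\equiv\max_{a\in\Acal}\E\left[u(a,m+\sqrt{V}Z)\right]. \]
I assume throughout that~$U$ is continuous on~$\R\times(0,\infty)$ and that~$\abs{U}$ is bounded by a polynomial in~$\abs{m}$ and~$V$.
The agent discounts at rate~$r>0$ and maximizes
\[ \E\left[\int_0^\infty e^{-rt}U(m_t,V_t)\,\der t-c\int_{[0,\infty)}e^{-rt}\,\der P_t\right]. \]
A strategy's \emph{gain} is this payoff less the payoff from never sampling.

\subsection{Discussion of assumptions}

\paragraph{Sequential sampling}

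The agent may look at part of a sample before deciding whether to enlarge it, as in \citet{Wald-1947}.
This option is worthless under quadratic loss because posterior variances do not depend on signals' realizations.

\paragraph{Linear costs}

There is no fixed cost of sampling and no limit on its speed.
The technology therefore has no built-in preference between lumpy and steady purchases.

\paragraph{No drift}

A known drift is irrelevant if payoffs depend only on~$a-\theta$, or only on the action and the state's deviation from trend.
Otherwise it moves the agent predictably toward or away from indifference, and my results do not cover it.

\section{Optimal strategies}
\label{sec:solution}

The first step is to charge the agent for holding precision rather than for buying it.

\begin{lemma}
\label{lem:cost}
Define
\[ k(V)\equiv c\left(\frac{r}{V}+\frac{\sigma^2}{V^2}\right). \]
Then, under any strategy,
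\[ c\int_{[0,\infty)}e^{-rt}\,\der P_t=\int_0^\infty e^{-rt}k(V_t)\,\der t-\frac{c}{\sigma_0^2}. \]
\end{lemma}

The two terms in~$k(V)$ are the interest and the depreciation on a stock~$1/V$ of precision.
I write
\[ \kappa(V)\equiv-k'(V)=c\left(\frac{r}{V^2}+\frac{2\sigma^2}{V^3}\right) \]
for the marginal cost of lowering the variance.

Now consider a second agent, who acts only once.
He faces a fixed state with prior~$\Ncal(m,V)$, samples it sequentially, and pays~$k(V')-k(V)$ if he stops with posterior variance~$V'$.
So his marginal cost of precision is~$c(r+2\sigma^2\rho)$ when his posterior precision is~$\rho$.
His gain from sampling optimally is
\begin{equation}
w(m,V)\equiv\sup_{\tau<V}\E\left[U(B_\tau,V-\tau)-U(m,V)-\int_0^\tau\kappa(V-s)\,\der s\right], \label{eq:static}
\end{equation}
where~$B$ starts at~$m$ and~$\tau$ is a stopping time.
I call~\eqref{eq:static} the \emph{fixed-state problem}.
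It is optimal to stop as soon as~$w$ vanishes at the current belief.

Call the decision problem \emph{monotone} if~$w(m,V)>0$ implies~$w(m,V')>0$ for all~$V'>V$.
The fixed-state agent then stops once his variance is at most the \emph{target}
\[ V^*(m)\equiv\sup\{V>0:w(m,V)=0\}\in[0,\infty], \]
where the supremum of the empty set is zero.

\begin{theorem}
\label{thm:reduction}
In any decision problem, no strategy gains more than
\begin{equation}
\int_0^\infty e^{-rt}\,w(m_0,T_t)\,\der t. \label{eq:value}
\end{equation}
If the problem is monotone, then this bound is attained by the strategy
\begin{equation}
\tau_t^*\equiv\inf\{s\ge0:T_t-s\le V^*(B_s)\}, \label{eq:rule}
\end{equation}
which samples whenever the posterior variance exceeds~$V^*$ evaluated at the posterior mean.
Moreover, the gain of the schedule that applies this rule only at multiples of~$\epsilon$ converges to~\eqref{eq:value} as~$\epsilon\to0$.
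\end{theorem}

To see why, imagine giving each of the agent's dated selves complete control over what was learned before his date.
By Lemmas~\ref{lem:clock} and~\ref{lem:cost}, self~$t$ would solve the fixed-state problem with prior~$\Ncal(m_0,T_t)$.
The selves are linked only by the constraint that none can know less than his predecessors.
In a monotone problem, every self wants to follow each path of~$B$ at least as far as his predecessors did.
So the constraint costs nothing, and one strategy gives every self his favorite information.

The target depends on neither the date nor the prior, and depends on~$(c,r,\sigma)$ only through~$cr$ and~$c\sigma^2$.
It has no closed form in general, but finding it requires solving just one stopping problem.
The next result shows that monotonicity is common.

\begin{proposition}
\label{prop:monotone}
Let the functions~$u_2$, $\Delta$, and~$\ell$ below be measurable and polynomially bounded.
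The following problems are monotone for all~$(c,r,\sigma)$.
\begin{enumerate}
\item[(i)] \emph{Affine payoffs:} $\Acal$ is arbitrary and~$u(a,\theta)=u_0(a)+u_1(a)\theta+u_2(\theta)$.
\item[(ii)] \emph{Symmetric binary choices:} $\Acal=\{-1,1\}$ and~$u(a,\theta)=a\Delta(\theta)+u_2(\theta)$, where~$\Delta$ is odd and is non-negative on~$(0,\infty)$.
Here~$V^*(m)$ is a non-decreasing function of~$\abs{m}$.
\item[(iii)] \emph{Convex tracking losses:} $\Acal=\R$ and~$u(a,\theta)=-\ell(a-\theta)$ with~$\ell$ convex.
Here~$V^*$ is constant.
\end{enumerate}
\end{proposition}

Class~(i) contains the procurement and investment examples when profits are linear in the state.
Class~(ii) contains the regulation example, with~$\Delta=\sgn$.
Quadratic loss belongs to both~(i) and~(iii), and its target solves~$\kappa(V^*)=1$.

The reduction also delivers comparative statics that hold at every date.

\begin{proposition}
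\label{prop:statics}
Suppose the problem is monotone for all~$(c,r,\sigma)$ and the agent follows~\eqref{eq:rule}.
\begin{enumerate}
\item[(i)] The target~$V^*(m)$ is non-decreasing in~$c$, $r$, and~$\sigma$.
\item[(ii)] Lowering~$c$ or~$r$ weakly lowers~$V_t$ and weakly raises~$P_t$, for every~$t$ and every path of~$B$.
\item[(iii)] Lowering~$r$ weakly raises~$\E[U(m_t,V_t)-c\sigma^2/V_t^2]$ for every~$t$.
\end{enumerate}
\end{proposition}

The expectation in~(iii) is the flow payoff net of the cost of replacing depreciated precision.
\citet{Davies-2024} shows that patience improves this payoff in the steady state of the quadratic model.
Part~(iii) needs neither quadratic loss nor a steady state.

\paragraph{Discrete dates}

Suppose instead that the agent samples and acts only at integer dates, with discount factor~$\delta\in(0,1)$.
Then~$p_n=1/V_n-1/(V_{n-1}+\sigma^2)$, and summing gives the analogue of Lemma~\ref{lem:cost} with
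\[ k(V)=c\left(\frac1V-\frac{\delta}{V+\sigma^2}\right). \]
This~$k$ also diverges at zero, and~$V^2\kappa(V)$ is again positive and decreasing.
So the same arguments prove Proposition~\ref{prop:monotone} and the optimality of~\eqref{eq:rule}, with sums in place of integrals.
Under quadratic loss, the condition~$\kappa(V^*)=1$ becomes the equation that defines the target in \citet[Proposition~2]{Davies-2024}.

\section{Bursts of learning}
\label{sec:bursts}

This section and the next consider affine payoffs.
These matter only through the convex \emph{indirect payoff}
\[ \phi(m)\equiv\max_{a\in\Acal}\{u_0(a)+u_1(a)m\}. \]
A \emph{kink} is a point at which~$\phi'$ jumps.
Quadratic loss gives~$\phi(m)=m^2$, in which case the agent reaches a constant target and then buys precision at the constant rate~$(\sigma/V^*)^2$.
Other payoffs lead to very different behavior.

\begin{theorem}
\label{thm:bursts}
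Suppose payoffs are affine, $\phi$ is not affine, and~$\phi$ is twice continuously differentiable except at finitely many kinks.
Then~$V^*$ is finite and continuous, and vanishes at the kinks.
Almost surely, every optimal strategy equals~$\tau_t^*$ at each~$t>0$ at which~$\tau^*$ is continuous.
Let
\[ \overline{t}\equiv\max\left\{\frac{V^*(m_0)-\sigma_0^2}{\sigma^2},0\right\}. \]
The following hold almost surely under~$\tau^*$.
\begin{enumerate}
\item[(i)] The agent buys nothing before~$\overline{t}$.
From~$\overline{t}$ on, $V_t=V^*(m_t)$ and~$P_t$ is strictly increasing.
\item[(ii)] Suppose that, for almost every~$m$, either~$\phi''(m)=0$ or~$\phi'''(m)$ exists and is non-zero.
Then~$P$ is the sum of its jumps.
\item[(iii)] If~$\Acal$ is finite, then the set of optimal actions changes only finitely many times in each bounded interval.
\end{enumerate}
\end{theorem}

The condition in~(ii) holds whenever~$\Acal$ is finite, and whenever~$\phi$ is real-analytic and not quadratic.
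Parts~(i) and~(ii) then say that bursts occur at a countable set of dates that is dense after~$\overline{t}$, and that they account for all of the agent's spending.
Quadratic functions are thus the only non-affine analytic indirect payoffs under which he spends anything outside of bursts.

The reason is a mismatch of scales.
A small sample that lowers the variance by~$h$ moves the posterior mean by about~$\sqrt{h}$.
Unless the target is flat, it therefore moves much further than the variance does.
Usually the target rises above the variance almost at once, and the agent stops after a negligible outlay.
Occasionally the news carries him toward beliefs at which information is more valuable.
Then the target falls away from him and he must buy a large sample to catch it.

For example, let~$u(a,\theta)=a\theta$ with~$a\in\{-1,1\}$.
The target is non-decreasing in~$\abs{m}$, so each burst after~$\overline{t}$ leaves the agent closer to indifference than he was before.
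But he never acts while indifferent, because~$V^*(0)=0$.
His belief crosses zero only during a burst, which makes his actions inertial even though changing them is free.
By contrast, if he sampled at a constant positive rate, then he would switch infinitely often as soon as his posterior mean reached zero.

\section{Cheap information}
\label{sec:cheap}

Let~$\Lcal(c)$ be the payoff of an agent who sees the state for free, less the optimal payoff when precision costs~$c$.
This loss includes both mistakes and spending.
Let~$g_t$ be the prior density of~$\theta(t)$, and define
\[ g(x)\equiv\int_0^\infty e^{-rt}g_t(x)\,\der t. \]

\begin{proposition}
\label{prop:cheap}
Suppose payoffs are affine, and let~$c\to0$ with the other parameters fixed.
\begin{enumerate}
\item[(i)] If~$\phi''$ exists, is uniformly continuous, and lies between two positive constants, then
\[ \Lcal(c)\sim3\,(c\sigma^2)^{1/3}\int_\R\left(\frac{\phi''(x)}{4}\right)^{2/3}g(x)\,\der x. \]
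\item[(ii)] If~$\Acal$ is finite and~$\phi$ is not affine, write~$\phi(m)$ as an affine function plus~$\sum_jb_j\abs{m-x_j}$, with distinct~$x_j$ and~$b_j>0$.
Then
\[ \Lcal(c)\sim\Gamma\,(c\sigma^2)^{2/5}\sum_jb_j^{3/5}g(x_j), \]
where~$\Gamma\in(0,\infty)$ is a universal constant.
\end{enumerate}
\end{proposition}

The loss vanishes faster with finitely many actions because the agent needs precise beliefs only while the state is near a kink.
Each kink then contributes separately, according to its size and to the discounted time that the state spends near it.

\section{Mean-reverting states}
\label{sec:ou}

Now let the state solve~$\der\theta(t)=-\alpha\theta(t)\der t+\sigma\der W(t)$ with~$\alpha>0$.
Assume~$\sigma_0^2$ is at most the stationary variance~$\overline{V}\equiv\sigma^2/2\alpha$.
The process~$e^{\alpha t}\theta(t)$ has independent Gaussian increments and variance~$T_t=\sigma_0^2+\overline{V}(e^{2\alpha t}-1)$.
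So strategies can be defined as before, with~\eqref{eq:clock} replaced by
\[ m_t=e^{-\alpha t}B_{\tau_t},\qquad V_t=e^{-2\alpha t}(T_t-\tau_t),\qquad P_t=\frac{1}{V_t}-\frac{1}{\sigma_0^2}+\int_0^t\frac{\sigma^2-2\alpha V_s}{V_s^2}\,\der s. \]

\begin{proposition}
\label{prop:ou}
Consider this mean-reverting state, and a symmetric binary choice or convex tracking loss.
Define~$w$ and~$V^*$ as in Section~\ref{sec:solution}, restricting variances to~$(0,\overline{V}]$ and using
\[ k(V)=c\left(\frac{r-2\alpha}{V}+\frac{\sigma^2}{V^2}\right). \]
Then it is optimal to sample whenever the posterior variance exceeds~$V^*$ evaluated at the posterior mean.
\end{proposition}

Mean reversion pulls beliefs toward zero.
In these problems it therefore never raises the target, so later selves again want at least as much information as earlier ones.

\section{Related literature}
\label{sec:literature}

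My model builds on that of \citet{Davies-2024}, who names non-quadratic payoffs as an open direction.
\citet{Weber-Nguyen-2018}, \citet{Knochenhauer-etal-2024}, and \citet{Davies-2026} derive variance thresholds in other linear-quadratic models.
\citet{Dance-Silander-2019} and \citet{Immorlica-etal-2021} allow other losses, but these still depend on beliefs only through the posterior variance.
In all of these papers, the agent can fix his purchases before seeing any signal.

The closest paper with general payoffs is by \citet{Barilla-2025}, whose agent designs signals of a binary Markov state at a posterior-separable cost.
Barilla absorbs that cost into a ``virtual flow payoff,'' and Lemma~\ref{lem:cost} uses the same idea, which also underlies the user cost of capital \citep{Jorgenson-1963}.
He finds that beliefs remain lumpy as fixed costs vanish.
\citet{Assaf-1988} studies sampling at unbounded speed to detect a single change between two known values.
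In both papers the state itself jumps, whereas mine is continuous.
Other explanations of lumpy learning rely on fixed costs \citep{Reis-2006} or on access to Poisson signals \citep{Zhong-2022}.
\citet{Steiner-etal-2017} also connect dynamic and static information choice, using flexible signals and entropy costs.

The fixed-state problem is a version of those studied by \citet{Chernoff-1961}, \citet{Bather-1962}, and \citet{Fudenberg-etal-2018}, with a convex sampling cost.
I take from that literature the time change in Lemma~\ref{lem:clock} and the use of Brownian scaling.
Theorem~\ref{thm:reduction} shows that stopping rules of this kind can remain exactly optimal when the state moves and the agent acts forever.

Finally, links between singular control and families of stopping problems are classical \citep{Karatzas-Shreve-1984,Bank-ElKaroui-2004}.
There, the stopping problems run in calendar time and are indexed by the level of the control.
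Here the roles are exchanged.
The stopping region in a monotone problem is a barrier in the sense of \citet{Root-1969}.
My proofs also adapt the lattice argument of \citet{Topkis-1978} and the non-degeneracy estimate for obstacle problems \citep[see][]{Caffarelli-1998}.

\section{Conclusion}
\label{sec:conclusion}

An agent who faces a driftless Brownian state and a monotone decision problem can learn optimally by treating the state as fixed.
He need only charge himself the interest and depreciation on his precision.
The constant target variance of the quadratic model becomes a function of his posterior mean.
Under the conditions of Theorem~\ref{thm:bursts}, this dependence turns steady learning into bursts.

Some cases remain open.
For non-monotone problems I prove only the upper bound~\eqref{eq:value}.%
\footnote{
Such problems exist.
If~$u(a,\theta)=\cos(a-\theta)$ then~$U(m,V)=e^{-V/2}$.
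Let~$c$ slightly exceed the largest value at which~$e^{-V/2}-k(V)$ is somewhere non-negative.
This function then has a negative local maximum and eventually rises to zero.
So~$w$ is positive at some intermediate variances and zero at all large ones.
}
I also do not solve general affine problems with drift or mean reversion, or problems in which sampling speed is bounded.

\appendix

\clearpage
\section{Proofs}
\label{sec:proofs}

\counterwithin{lemma}{section}
\setcounter{lemma}{0}

\subsection{Preliminary results}

Given~$(m,V)$ and a Brownian motion~$B$ started at~$m$, write
\[ X_s\equiv U(B_s,V-s)-U(m,V)-k(V-s)+k(V) \]
for the reward in~\eqref{eq:static}.

\begin{lemma}
\label{lem:static}
The fixed-state problem has the following properties, which also hold if~$r=0$.
\begin{enumerate}
\item[(a)] The function~$w$ is finite and continuous.
\item[(b)] The time~$\tau^\circ(m,V)\equiv\inf\{s:w(B_s,V-s)=0\}$ is almost surely less than~$V$ and is the smallest optimal stopping time.
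\item[(c)] Every stopping time~$\zeta<V$ satisfies~$w(m,V)\ge\E[X_\zeta+w(B_\zeta,V-\zeta)]$, with equality if~$\zeta\le\tau^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
I first show that an optimal time exists.
Set~$X_V=-\infty$.
Then~$X$ is a continuous map from~$[0,V]$ to~$[-\infty,\infty)$, and~$M\equiv\sup_sX_s\ge0$ is integrable by the growth condition.
For each integer~$N\ge1$, the process~$X^N\equiv\max\{X,-N\}$ is continuous and~$\sup_s\abs{X^N_s}$ is integrable.
For such a process on a finite horizon, the first time~$\tau^N$ at which it meets its Snell envelope~$S^N$ is optimal \citep[Theorem~2.2]{Peskir-Shiryaev-2006}.
By the Markov property, $S^N$ is the same in every filtration for which~$B$ is a Brownian motion.

Let~$\zeta^N$ be the first time at which~$S^N=X$, or~$V$ if there is none.
Since~$S^N\ge S^{N+1}\ge X$, these times decrease to a stopping time~$\zeta^\infty$.
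Also~$\zeta^N=\tau^N$ unless~$X_{\tau^N}<-N$.
That event has probability at most~$\E[M]/N$, because~$\E[X^N_{\tau^N}]\ge0$.
So~$X^N_{\tau^N}\to X_{\zeta^\infty}$ in probability, and Fatou's lemma gives
\[ \E[X_{\zeta^\infty}]\ge\lim_{N\to\infty}\E[X^N_{\tau^N}]\ge w(m,V)\ge0. \]
Hence~$\zeta^\infty<V$ almost surely, $\zeta^\infty$ is optimal, and~$w$ does not depend on the filtration.

For~(a), rescale so that~$B_\tau=m+\sqrt{V}\beta_\xi$ and~$\tau=V\xi$, where~$\beta$ is a Wiener process and~$\xi<1$ is a stopping time.
Let~$(m,V)$ range over a compact set.
The expected payoff terms are uniformly bounded, so the supremum is unchanged if we require~$\E[(1-\xi)^{-2}]\le C$ for a large constant~$C$.
Over such~$\xi$, the pairs~$(\beta_\xi,1-\xi)$ are tight in~$\R\times(0,1]$, the payoff terms are uniformly integrable, and~$\E[k(V(1-\xi))]$ is uniformly Lipschitz in~$V$.
So~$w$ is the supremum of an equicontinuous family of functions of~$(m,V)$.

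The inequality in~(c) follows from the strong Markov property, on continuing from~$\zeta$ with a nearly optimal rule.
Equicontinuity lets us choose that rule from a countable set.
If~$\tau$ is optimal and~$\zeta\le\tau$, then conditioning on the history at~$\zeta$ gives the reverse inequality.
Taking~$\zeta=\tau$ shows that every optimal time ends in the closed set~$\{w=0\}$, and so is at least~$\tau^\circ$.
Taking~$\zeta=\tau^\circ$ shows that~$\tau^\circ$ is optimal.
\end{proof}

\begin{lemma}
\label{lem:affine}
Suppose payoffs are affine.
Then, for every stopping time~$\tau<V$,
\begin{equation}
\E[X_\tau]=\E\left[\phi(B_\tau)-\phi(m)-\int_0^\tau\kappa(V-s)\,\der s\right]. \label{eq:affine}
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] On compact sets, $w$ is Lipschitz in~$V$.
If~$V<V'$ then
\[ w(m,V')\ge w(m,V)+(\kappa(V)-\kappa(V'))\E[\tau^\circ(m,V)]. \]
\item[(b)] If~$V<V'$, and~$\tau$ and~$\tau'$ are optimal at~$(m,V)$ and~$(m,V')$, then~$\tau\le\tau'$ almost surely.
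\item[(c)] If~$m$ is a kink then~$w(m,V)>0$.
If~$\phi$ is twice continuously differentiable near~$m$ and~$w(m,V)=0$, then~$\phi''(m)/2\le\kappa(V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The difference~$U(B_s,V-s)-\phi(B_s)$ is the conditional expectation of~$u_2(B_V)$ given the history at~$s$.
Optional stopping gives~\eqref{eq:affine}.

(a) The function~$\phi$ is convex and polynomially bounded, so its slopes are polynomially bounded.
The equicontinuous family in the proof of Lemma~\ref{lem:static} is therefore uniformly Lipschitz in~$V$.
For the inequality, use~$\tau^\circ(m,V)$ at~$(m,V')$.
Since~$\kappa$ is convex, this lowers the cost rate at time~$s$ by~$\kappa(V-s)-\kappa(V'-s)\ge\kappa(V)-\kappa(V')$.

(b) Use~$\min\{\tau,\tau'\}$ at~$(m,V)$ and~$\max\{\tau,\tau'\}$ at~$(m,V')$.
By~\eqref{eq:affine}, this changes the sum of the two expected rewards by
\[ \E\int_{\tau'}^{\max\{\tau,\tau'\}}\left(\kappa(V-s)-\kappa(V'-s)\right)\der s. \]
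Optimality makes this non-positive, while the integrand is strictly positive.
So~$\tau\le\tau'$.

(c) Take~$\tau=h$ in~\eqref{eq:affine} and let~$h\to0$.
The cost is~$\kappa(V)h+o(h)$.
The benefit is of order~$\sqrt{h}$ at a kink, and is~$\phi''(m)h/2+o(h)$ in the smooth case.
\end{proof}

\subsection{Results in the text}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
Suppose the agent enters date~$t_n$ with belief~$\Ncal(m,V)$.
After watching~$Y_n$ up to~$p$, his belief is normal with variance~$v_p=(1/V+p)^{-1}$ and mean
\[ \mu_p=m+v_p\,(Y_n(p)-pm). \]
The same holds at a stopping time, since the stopping rule does not affect the likelihood.
Given the earlier history, $\mu_p-m$ is a centered Gaussian process.
Its covariance at~$p\le p'$ is
\[ v_pv_{p'}(pp'V+p)=V-v_p. \]
So~$\mu$ is a Brownian motion when indexed by~$s=V-v_p\in[0,V)$, and it carries the same information as~$Y_n$.

Between sampling dates, the mean is constant and the variance grows at rate~$\sigma^2$.
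Join the stopped Brownian motions end to end, and append an independent one if their total length is finite.
This yields a Brownian motion~$B$, and~$\tau_t$ is the length of the pieces used by date~$t$.
The formula for~$P_t$ holds because~$1/V_t$ jumps by~$p_n$ at~$t_n$ and otherwise has derivative~$-\sigma^2/V_t^2$.

Conversely, the agent can sample at date~$t_n$ until the joined path has length~$\tau_{t_n}$.
This takes finite precision because~$\tau_{t_n}<T_{t_n}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Tonelli's theorem gives~$\int e^{-rt}\der P_t=r\int e^{-rt}P_t\,\der t$.
Substitute~\eqref{eq:clock} and apply Tonelli's theorem to the double integral.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Apply Lemma~\ref{lem:cost} to a given strategy and to the strategy that never samples.
The gain of the former equals
\begin{equation}
\int_0^\infty e^{-rt}\E\left[U(B_{\tau_t},T_t-\tau_t)-U(m_0,T_t)-k(T_t-\tau_t)+k(T_t)\right]\der t. \label{eq:gain}
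\end{equation}
We may exchange the expectation and integral because~$k\ge0$ and~$\E[\sup_{s<T_t}\abs{U(B_s,T_t-s)}]$ grows polynomially in~$t$.
Each~$\tau_t$ is feasible in the fixed-state problem at~$(m_0,T_t)$.
So the expectation in~\eqref{eq:gain} is at most~$w(m_0,T_t)$, which proves the bound.

Suppose the problem is monotone.
Since~$w$ is continuous, $w(m,V)=0$ if and only if~$V\le V^*(m)$.
So for each~$t$ we have~$\tau_t^*=\tau^\circ(m_0,T_t)$ almost surely, and~\eqref{eq:gain} equals~\eqref{eq:value} by Lemma~\ref{lem:static}(b).

It remains to check that~$\tau^*$ is a strategy.
It is non-decreasing because it is the first time that~$s+V^*(B_s)$ reaches or passes the increasing level~$T_t$.
Monotonicity gives~$V_{t+h}\le V_t+\sigma^2h$, and so
\[ \int_t^{t+1}\frac{\sigma^2}{V_s^2}\,\der s\ge\frac{1}{V_t}-\frac{1}{\sigma^2} \]
for every~$t$.
But~\eqref{eq:gain} is finite, so~$\int e^{-rt}k(V_t)\,\der t<\infty$ almost surely.
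Hence~$1/V_t$ is bounded on bounded intervals.

Finally, applying the rule only at multiples of~$\epsilon$ gives the times~$\tau^*_{\epsilon\lfloor t/\epsilon\rfloor}$.
These are at most~$\tau_t^*$, so they incur no larger value of~$k$.
They converge to~$\tau^*_t$ at all but countably many~$t$.
Dominated convergence in~\eqref{eq:gain} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
The only property of costs that I use is that~$V^2\kappa(V)$ is positive and non-increasing.

(i) For a fixed~$\tau<V$, the right-hand side of~\eqref{eq:affine} is non-decreasing in~$V$.
So~$w$ is non-decreasing in~$V$.

(ii) As in Lemma~\ref{lem:affine}, we can ignore~$u_2$.
Let~$D(m,V)\equiv\E[\Delta(m+\sqrt{V}Z)]$, so that~$U=\abs{D}$.
The process~$D(B_s,V-s)$ is a square-integrable martingale.
The function~$D$ is smooth, odd in~$m$, and non-negative for~$m\ge0$.
So~$D=m\tilde{D}$ and~$U=\abs{m}\tilde{D}$ for a smooth~$\tilde{D}\ge0$, with
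\[ \gamma(V)\equiv\tilde{D}(0,V)=\frac{1}{\sqrt{2\pi}\,V^{3/2}}\int_\R x\Delta(x)e^{-x^2/2V}\der x. \]
Tanaka's formula gives~$\abs{B_s}=\abs{m}+\beta_s+L_s$, where~$\beta$ is a Wiener process and the local time is
\[ L_s=\max\Big\{\max_{s'\le s}(-\beta_{s'})-\abs{m},\,0\Big\}. \]
The product rule gives~$\der U=\sgn(B_s)\,\der D+\gamma(V-s)\,\der L_s$ along~$(B_s,V-s)$.
Hence
\[ w(m,V)=\sup_{\tau<V}\E\left[\int_0^\tau\gamma(V-s)\,\der L_s-\int_0^\tau\kappa(V-s)\,\der s\right]. \]
This is a stopping problem for~$\beta$.
Lowering~$\abs{m}$ enlarges the measure~$\der L$ along each path of~$\beta$, so~$w$ is a non-increasing function of~$\abs{m}$.

Now scale time by~$z>1$ and space by~$\sqrt{z}$, which scales local time by~$\sqrt{z}$.
Since~$V^{3/2}\gamma(V)$ is non-decreasing and~$V^2\kappa(V)$ is non-increasing,
\[ \sqrt{z}\,\gamma(zv)\ge\frac{\gamma(v)}{z}\qquad\text{and}\qquad z\,\kappa(zv)\le\frac{\kappa(v)}{z} \]
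for all~$v$.
Therefore
\[ w(m,zV)\ge w(\sqrt{z}\,m,zV)\ge\frac{w(m,V)}{z}. \]
So the problem is monotone and~$V^*$ is non-decreasing in~$\abs{m}$.

(iii) Here~$f\equiv U-k$ depends only on~$V$, so~$w(m,V)=\sup_{V'\le V}f(V')-f(V)$.
Write~$V=y^2$.
The function~$\min_a\E[\ell(a-yZ)]$ is convex in~$y$, being a partial minimum of a jointly convex function.
Also~$k(y^2)$ has derivative~$-2y^{-3}\cdot y^4\kappa(y^2)$, which is strictly increasing.
So~$f$ is strictly concave in~$y$.
Thus~$w(m,V)>0$ if and only if~$f$ has a maximizer and~$V$ exceeds it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:statics}]
Raising~$c$, $r$, or~$\sigma$ raises~$\kappa$ and so weakly lowers~$w$.
This gives~(i).
Part~(ii) follows from~(i), \eqref{eq:rule}, and~\eqref{eq:clock}.

For~(iii), let~$r_1<r_2$.
Let~$A_i$ be the expectation in the statement and let~$\rho_i=\E[1/V_t]$, both at discount rate~$r_i$.
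Optimality in the fixed-state problem with rate~$r_1$ gives~$A_1-cr_1\rho_1\ge A_2-cr_1\rho_2$.
Part~(ii) gives~$\rho_1\ge\rho_2$, so~$A_1\ge A_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bursts}]
I proceed in five steps.

\medskip\noindent\emph{Step 1: Uniqueness.}
Let~$(\tau_t)$ be optimal.
By~\eqref{eq:gain}, $\tau_t$ solves the fixed-state problem at~$(m_0,T_t)$ for almost every~$t$.
Choose a countable dense set of such dates.
Lemmas~\ref{lem:static}(b) and~\ref{lem:affine}(b) give~$\tau_t^*\le\tau_t\le\tau_{t'}^*$ for all~$t<t'$ in this set, almost surely.
Both families are monotone, so they agree at every~$t>0$ at which~$\tau^*$ is continuous.

\medskip\noindent\emph{Step 2: The target is finite and continuous.}
Taking~$\tau=V/2$ gives
\[ w(m,V)\ge\E[\phi(m+\sqrt{V/2}\,Z)]-\phi(m)-k(V/2). \]
This is positive for large~$V$ because~$\phi$ is convex and not affine.
So~$V^*$ is finite.
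It is upper semicontinuous because~$\{w=0\}$ is closed, and it vanishes at kinks by Lemma~\ref{lem:affine}(c).

Suppose~$V^*$ is not lower semicontinuous at~$x$.
Then there are~$y_n\to x$ and variances with
\[ V^*(y_n)<V_1<V_2<V_3<V_4\equiv V^*(x). \]
Assume~$y_n>x$; the other case is symmetric.
The point~$x$ is not a kink, and~$\phi''(x)/2\le\kappa(V_4)<\kappa(V_1)$.
So~$\phi''/2<\kappa(V_1)$ on some kink-free interval~$[x,x+\rho]$.

I claim that~$V^*<V_1$ on~$(x,x+\rho]$.
If instead~$V^*(y)\ge V_1$ at some such~$y$, pick~$y_n\in(x,y)$.
Starting from~$(y_n,V_1)$, the time~$\tau^\circ$ occurs no later than the exit from~$(x,y)$.
It\^o's formula and~\eqref{eq:affine} then give~$w(y_n,V_1)\le0$, contradicting~$V^*(y_n)<V_1$.

So for~$y\in(x,x+\rho/2)$, the time~$\tau^\circ(y,V_2)$ is at least the minimum of~$V_2-V_1$ and the exit time from~$(x,x+\rho)$.
Brownian motion from~$y$ reaches~$x+\rho/2$ before~$x$ with probability~$2(y-x)/\rho$.
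Thus~$\E[\tau^\circ(y,V_2)]$ is at least a positive constant times~$y-x$.
By Lemma~\ref{lem:affine}(a), there is~$\eta>0$ with~$w(y,V)\ge\eta(y-x)$ for all such~$y$ and all~$V\ge V_3$.

Now apply Lemma~\ref{lem:static}(c) at~$(x,V_4)$ with~$\zeta=h<V_4-V_3$.
Since~$\E[\phi(B_h)]\ge\phi(x)$,
\[ 0=w(x,V_4)\ge\eta\E\left[(B_h-x)\mathbf{1}\{0<B_h-x<\rho/2\}\right]-\kappa(V_3)h. \]
The first term has order~$\sqrt{h}$, so this fails for small~$h$.
Hence~$V^*$ is continuous.

\medskip\noindent\emph{Step 3: Parts (i) and (iii).}
The process~$I_s\equiv s+V^*(B_s)$ is continuous, and~$\tau^*_t$ is the first time at which~$I_s\ge T_t$.
If~$t<\overline{t}$ then~$I_0>T_t$, so~$\tau_t^*=0$.
If~$t\ge\overline{t}$ then~$I_0\le T_t$, so~$I_{\tau_t^*}=T_t$.
This says that~$V_t=V^*(m_t)$.
It also forces~$\tau_t^*$, and hence~$P_t$, to be strictly increasing.

On a bounded interval of dates, $V^*(m_t)\ge V_t$ is bounded away from zero.
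So~$m_t$ stays a positive distance from every kink.
The path~$m_t=B_{\tau^*_t}$ has one-sided limits everywhere, so it crosses each kink only finitely often.
If~$\Acal$ is finite, then the set of optimal actions is constant between kinks.
This proves~(iii).

\medskip\noindent\emph{Step 4: Small samples can push the target out of reach.}
Assume the condition in~(ii), and define
\[ q_h(x)\equiv\Pr\left(h+V^*(x+\sqrt{h}Z)<V^*(x)\right). \]
I claim that~$\liminf_{h\to0}q_h(x)>0$ for almost every~$x$ with~$V^*(x)>0$.
Fix such an~$x$ at which the condition in~(ii) holds, and let~$V=V^*(x)$.
Lemma~\ref{lem:affine}(c) leaves two cases.

First suppose~$\phi''(x)/2=\kappa(V)$.
Then~$\phi''(x)>0$, so~$\phi'''(x)\ne0$.
Lemma~\ref{lem:affine}(c) gives~$V^*(y)\le\kappa^{-1}(\phi''(y)/2)$ for~$y$ near~$x$.
This bound equals~$V$ at~$x$ and has a non-zero derivative there.
So~$V^*(y)\le V-\eta\abs{y-x}$ on one side of~$x$, for some~$\eta>0$ and all nearby~$y$.
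Hence~$\liminf q_h(x)\ge1/2$.

Now suppose~$\phi''(x)/2<\kappa(V)$.
Choose~$\eta>0$ such that~$\kappa(V+\epsilon)-\phi''/2\ge\eta$ on~$[x-\rho,x+\rho]$ for all small~$\epsilon,\rho>0$.
Start from~$(x,V+\epsilon)$, and let~$\zeta$ be the minimum of~$\tau^\circ$ and the exit time from~$(x-\rho,x+\rho)$.
Let~$\pi\equiv\Pr(\abs{B_\zeta-x}=\rho)$, so that~$\E[\zeta]=\E[(B_\zeta-x)^2]\ge\pi\rho^2$.
The function~$w$ vanishes at~$\tau^\circ$ and is non-decreasing in the variance.
So Lemma~\ref{lem:static}(c) and It\^o's formula give
\[ 0<w(x,V+\epsilon)\le\pi\left(\max_\pm w(x\pm\rho,V+\epsilon)-\eta\rho^2\right). \]
Letting~$\epsilon\to0$ yields~$\max_\pm w(x\pm\rho,V)\ge\eta\rho^2$.
Let~$\Lambda$ be a Lipschitz constant for~$w$ in its second argument near~$(x,V)$.
Then~$w(y,V-\eta\rho^2/(2\Lambda))>0$ for at least one~$y\in\{x-\rho,x+\rho\}$, and so
\[ \min_\pm V^*(x\pm\rho)<V-\frac{\eta\rho^2}{2\Lambda} \]
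for every small~$\rho>0$.
Since~$Z$ is symmetric, $\liminf q_h(x)\ge\frac12\Pr(\eta Z^2\ge2\Lambda)>0$.

\medskip\noindent\emph{Step 5: Part (ii).}
Let
\[ \Rcal\equiv\Big\{s\ge0:I_s=\max_{s'\le s}I_{s'}\ \text{and}\ V^*(B_s)>0\Big\}. \]
This set contains every~$\tau_t^*$.
If~$I_{s+h}<I_s$ then~$s+h\notin\Rcal$.
So, for any~$N>0$, the Markov property gives
\[ \E\int_0^N\mathbf{1}\{s\in\Rcal\}\,q_h(B_s)\,\der s\le\E\int_0^N\mathbf{1}\{s\in\Rcal,\ s+h\notin\Rcal\}\,\der s. \]
The right-hand side tends to zero as~$h\to0$, by the continuity of translations in~$L^1$ and bounded convergence.
Each~$B_s$ with~$s>0$ has a density.
Fatou's lemma and Step~4 therefore imply that~$\Rcal$ has Lebesgue measure zero almost surely.

A non-decreasing function whose range has measure zero is the sum of its jumps.
So~$\tau^*$ has no continuous part, and neither does~$P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cheap}]
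Let~$\lambda(m,V)\equiv\E[\phi(m+\sqrt{V}Z)]-\phi(m)$ and~$R\equiv\lambda-w$.
Then~$0\le R\le\lambda$ and
\[ R(m,V)=\inf_{\tau<V}\E\left[\phi(B_V)-\phi(B_\tau)+\int_0^\tau\kappa(V-s)\,\der s\right]. \]
Theorem~\ref{thm:reduction} gives~$\Lcal(c)=\int_0^\infty e^{-rt}R(m_0,T_t)\,\der t$.
Below, $T\ge\sigma_0^2$, and~$c$ is small enough that the variance~$V_1$ is less than~$\sigma_0^2/2$.

(i) Let~$V_1$ solve~$\kappa(V_1)=\inf\phi''/2$, so that~$V_1=O(c^{1/3})$.
By Lemma~\ref{lem:affine}(c), the fixed-state agent does not stop while his variance exceeds~$V_1$.
So
\[ R(m_0,T)=\E[R(B_{T-V_1},V_1)]+k(V_1)-k(T). \]
It\^o's formula and the uniform continuity of~$\phi''$ give, uniformly in~$x$,
\begin{align*}
R(x,V_1)+k(V_1)&=\min_{V\le V_1}\left\{\frac{\phi''(x)}{2}V+k(V)\right\}+o(V_1)\\
&=3\,(c\sigma^2)^{1/3}\left(\frac{\phi''(x)}{4}\right)^{2/3}+o(c^{1/3}).
\end{align*}
Since~$k(T)=O(c)$ uniformly in~$T$, the result follows by dominated convergence.

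(ii) Let~$\eta\equiv(c\sigma^2)^{1/5}\le1$, fix~$K\ge1$, and let~$V_1\equiv K\eta^2$.
Constants~$C$ do not depend on~$c$, $K$, or~$T$.
If~$m$ is at distance~$d$ from the nearest kink, then a Gaussian tail estimate gives
\begin{equation}
\lambda(m,V)\le C\sqrt{V}e^{-d^2/2V}. \label{eq:tail}
\end{equation}
I first show that
\begin{equation}
0\le R(m_0,T)-\E[R(B_{T-V_1},V_1)]\le\frac{C\eta^2}{K}+C\eta^4\left(1+\log\frac{T}{V_1}\right). \label{eq:sandwich}
\end{equation}
For the lower bound, replace any~$\tau$ with~$\max\{\tau,T-V_1\}$ and waive the cost incurred before~$T-V_1$.
This does not raise the objective, since~$\phi(B_s)$ is a submartingale.

For the upper bound, use the following rule.
While the remaining variance~$V$ exceeds~$V_1$, stop if the distance to the nearest kink is at least~$V/\eta$.
On reaching~$V_1$, continue optimally.
The probability of still sampling at variance~$V>V_1$ is at most~$CV/\eta$.
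Indeed, $B_{T-V}$ has a uniformly bounded density if~$V\le\sigma_0^2/2$, and the bound is trivial otherwise.
So the expected cost incurred before reaching~$V_1$ is at most
\[ \int_{V_1}^T\kappa(V)\frac{CV}{\eta}\,\der V\le\frac{C\eta^2}{K}+C\eta^4\log\frac{T}{V_1}. \]
By~\eqref{eq:tail}, stopping early at variance~$V$ loses at most~$C\sqrt{V}e^{-V/2\eta^2}\le C\eta^5/V^2\le Ck(V)$.
But~$k(V)$ equals the cost incurred so far plus~$k(T)\le C\eta^5$.
This proves~\eqref{eq:sandwich}.

Next let~$R^b$ denote~$R$ in the case where~$\phi(m)=b\abs{m}$ and~$k(V)=1/V^2$, and define
\[ \Gamma(K)\equiv\int_\R R^1(y,K)\,\der y. \]
This is finite by~\eqref{eq:tail}, and positive because the infimum defining~$R^1$ is attained.
It is non-decreasing in~$K$: apply the argument for the lower bound in~\eqref{eq:sandwich} to~$R^1$ and integrate over the starting point.
Brownian scaling gives~$R^b(y,K)=b^{4/5}R^1(b^{1/5}y,b^{2/5}K)$.

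Scaling also shows that~$\eta^{-1}R(x_j+\eta y,K\eta^2)$ is the loss at~$(y,K)$ when the kinks are at~$(x_i-x_j)/\eta$ and the marginal cost at variance~$v$ is
\[ \frac{2}{v^3}\left(1+\frac{r\eta^2v}{2\sigma^2}\right). \]
As~$\eta\to0$, the other kinks recede and the bracket tends to one uniformly on~$(0,K]$.
So this loss converges to~$R^{b_j}(y,K)$.

Split~$\E[R(B_{T-V_1},V_1)]$ according to the nearest kink~$x_j$, and substitute~$B_{T-V_1}=x_j+\eta y$.
By~\eqref{eq:tail} and dominated convergence,
\[ \lim_{c\to0}\eta^{-2}\int_0^\infty e^{-rt}\E[R(B_{T_t-V_1},V_1)]\,\der t=\sum_jb_j^{3/5}\,\Gamma(b_j^{2/5}K)\,g(x_j)\equiv G(K). \]
By~\eqref{eq:sandwich}, every limit point of~$\eta^{-2}\Lcal(c)$ lies between~$G(K)$ and~$G(K)+C/K$, for every~$K\ge1$.
In particular~$G(K)\le G(1)+C$, so~$\Gamma\equiv\lim_{K\to\infty}\Gamma(K)$ is finite.
Letting~$K\to\infty$ gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ou}]
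Every strategy has~$V_t\le\overline{V}$, so the integrand in the formula for~$P_t$ is non-negative.
Lemma~\ref{lem:cost} therefore holds with the new~$k$.
On~$(0,\overline{V}]$ this~$k$ is positive and of order~$V^{-2}$ near zero, and
\[ V^2\kappa(V)=c\left(r-2\alpha+\frac{2\sigma^2}{V}\right) \]
is positive and decreasing.
So the proofs of Lemma~\ref{lem:static} and Proposition~\ref{prop:monotone}(ii)--(iii) apply.
In both cases, $V^*(m)$ is a non-decreasing function of~$\abs{m}$.

As in~\eqref{eq:gain}, a strategy's gain is a discounted integral of expected fixed-state rewards.
By Brownian scaling, the date~$t$ term is at most~$w(e^{-\alpha t}m_0,e^{-2\alpha t}T_t)$, with equality for
\[ \tau_t^*=\inf\left\{s\ge0:e^{-2\alpha t}(T_t-s)\le V^*(e^{-\alpha t}B_s)\right\}. \]
Fix~$s$.
The left-hand side of this inequality equals~$\overline{V}-e^{-2\alpha t}(\overline{V}-\sigma_0^2+s)$, which is non-decreasing in~$t$.
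The right-hand side is non-increasing in~$t$.
So~$\tau_t^*$ is non-decreasing.
Again~$V_{t+h}\le V_t+\sigma^2h$, so the argument in the proof of Theorem~\ref{thm:reduction} shows that~$\tau^*$ is a strategy.
It attains the bound at every date and is therefore optimal.
\end{proof}

\end{document}
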